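\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Straight Lines in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which deep linear networks can be joined by straight lines of balanced networks. Between two generic end-to-end matrices there is, up to gauge, exactly one such line when the depth is odd and none when it is even. Between two prescribed networks in a component of the balanced manifold, the number of segments needed grows linearly with depth at widths two and three, but is at most eight at every larger width. We also determine which lines project to geodesics.
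\end{abstract}

\maketitle

\section{Introduction}
Throughout, $N\ge 2$ and $d\ge 2$. We write $\mathbb{M}_d$ for the real $d\times d$ matrices, and $\mathfrak{M}_d$, $\mathbb{P}_d$, $O_d$, $SO_d$ for the invertible, positive definite, orthogonal, and special orthogonal ones. The set of orthogonal complex structures is $\mathcal{J}_d=\{J\in O_d: J^2=-I\}$, and $|X|=(X^TX)^{1/2}$.

\subsection{The Deep Linear Network}
A deep linear network (DLN) of depth $N$ and width $d$ is a tuple $\mathbf{W}=(W_N,\ldots,W_1)\in\mathbb{M}_d^N$. Its end-to-end matrix is $\phi(\mathbf{W})=W_N\cdots W_1$. The network is \emph{balanced} if
\begin{equation}\label{eq:balanced}
W_{p+1}^TW_{p+1}=W_pW_p^T,\qquad 1\le p\le N-1,
\end{equation}
a condition preserved by the gradient flow of any loss that depends only on $\phi(\mathbf{W})$ \cite{ACH}. Balanced networks form a cone $\mathcal{M}_0$. Those with invertible layers form the \emph{balanced manifold} $\mathcal{M}$.

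The group $O_d^{N+1}$ acts on both sets by the linear isometries $W_p\mapsto G_pW_pG_{p-1}^T$. Elements with $G_0=G_N=I$ are \emph{gauge transformations}. The formula
\begin{equation}\label{eq:polar}
W_p=Q_pPQ_{p-1}^T,\qquad Q_0=I,
\end{equation}
is a diffeomorphism $\mathbb{P}_d\times O_d^N\to\mathcal{M}$ \cite[Section 2]{KM}, and $\phi(\mathbf{W})=Q_NP^N$. So the fibers of $\phi$ in $\mathcal{M}$ are gauge orbits, the components of $\mathcal{M}$ are labeled by the signs of the $\det W_p$, and a symmetry moves any point of $\mathcal{M}$ to one of the form $(P,\ldots,P)$. With the induced Euclidean metric on $\mathcal{M}$, the map $\phi$ is a Riemannian submersion onto $(\mathfrak{M}_d,g^N)$, where $g^N$ is the metric that governs training \cite{MY}.

\subsection{Balancedness and Straight Lines}
Chen \cite{Chen} observed that $\mathcal{M}$ contains straight segments, as a ruled quadric does, and proposed them as a source of geodesics of $g^N$. His Lemma 2.2 tests whether a given line is balanced. The segments he constructs vary $P$ linearly in Equation \ref{eq:polar} and fix the $Q_p$. They therefore join end-to-end matrices with the same orthogonal polar factor. Kotwal and Menon note that for $N=2$, fixing this factor gives an open subset of a linear space \cite[Equation 4.2]{KM}.

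We ask how far straight lines reach. \emph{Which end-to-end matrices are joined by one balanced line, and how many segments does it take to cross $\mathcal{M}$?} We have not found either question in the literature. The closest analogues concern mode connectivity, where the constraint is low loss instead of balancedness. There one looks for short polygonal chains \cite{Garipov}, or for a single line after applying a symmetry of the network \cite{Entezari}. For instance, three segments join any two global minima of a sufficiently wide linear network with scalar output \cite[Theorem 16]{LLW}. For balancedness, the first answer turns out to depend on the parity of the depth, and the second on whether the width is at least four.

\section{Main Results}
We first prescribe only the end-to-end matrices at the two ends, and then the networks themselves.

\begin{definition}[Lines and Segments]
A \emph{balanced line from $A$ to $B$} is a map $\mathbf{W}(t)=(1-t)\mathbf{A}+t\mathbf{B}$ from $\mathbb{R}$ to $\mathcal{M}_0$ with $\phi(\mathbf{A})=A$ and $\phi(\mathbf{B})=B$. Its restriction to $[0,1]$ is a \emph{segment} if it lies in $\mathcal{M}$. Constant segments are allowed.
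\end{definition}

For odd $N$, the map $\psi(Y)=(YY^T)^{(N-1)/2}Y$ raises singular values to the power $N$ and keeps singular vectors. It is a bijection of $\mathbb{M}_d$. Put $\hat A=\psi^{-1}(A)$ and $\hat B=\psi^{-1}(B)$. Then
\begin{equation}\label{eq:alternating}
\mathbf{W}(t)=\left(Y(t),Y(t)^T,\ldots,Y(t)^T,Y(t)\right),\qquad Y(t)=(1-t)\hat A+t\hat B,
\end{equation}
is a balanced line from $A$ to $B$. Generically there are no others.

\begin{theorem}[Parity of Depth]\label{thm:parity}
For each $N$ and $d$, the following holds for all $(A,B)\in\mathbb{M}_d^2$ outside the zero set of a nonzero polynomial.
\begin{enumerate}
\item If $N$ is even, there is no balanced line from $A$ to $B$.
\item If $N$ is odd, every balanced line from $A$ to $B$ is a constant gauge transformation of the line in Equation \ref{eq:alternating}.
\end{enumerate}
\end{theorem}

A single bend removes the obstruction, even if the layers must stay invertible.

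\begin{theorem}[Two Segments Between Fibers]\label{thm:two}
If $\det A\det B>0$, every balanced factorization of $A$ is joined to some balanced factorization of $B$ by two segments. For every $N$ and $d$ there are such pairs $(A,B)$ whose fibers are not joined by one segment.
\end{theorem}

Let $\kappa(N,d)$ be the least $k$ such that any two points in the same component of $\mathcal{M}$ are joined by a path of $k$ segments. (In $\mathcal{M}_0$ one could simply pass through the origin.)

\begin{theorem}[Width Threshold]\label{thm:width}
The number $\kappa(N,d)$ is bounded in $N$ if and only if $d\ge4$. More precisely:
\begin{enumerate}
\item $\kappa(N,2)=N$.
\item $(N+2)/3\le\kappa(N,3)\le N+1$.
\item $\kappa(N,d)\le 6$ for even $d\ge4$, and $\kappa(N,d)\le8$ for odd $d\ge5$.
\item $\kappa(N,4)=6$ for $N>70$.
\end{enumerate}
\end{theorem}

Our last result identifies the lines that produce geodesics. As in \cite{Chen}, geodesics are parameterized at constant speed. By symmetry we may start at $(P,\ldots,P)$.

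\begin{theorem}[Lines that Project to Geodesics]\label{thm:horizontal}
Let $\mathbf{W}(t)$ be a segment starting at $(P,\ldots,P)$, with $P\in\mathbb{P}_d$. Then $\phi(\mathbf{W}(t))$ is a geodesic of $g^N$ if and only if there is a normal matrix $D$ such that
\begin{enumerate}
\item for $N=2$: $W_2(t)=(I+tD)P$ and $W_1(t)=P(I+tD)$;
\item for $N\ge3$: $DP=PD$ and $W_p(t)=(I+tD)P$ for all $p$.
\end{enumerate}
Every such $D$ defines a balanced line.
\end{theorem}

\begin{remark}
Theorem \ref{thm:horizontal} shows that \cite[Theorem 2.3(2)]{Chen} needs an additional hypothesis. For $A,B\in\mathbb{P}_d$, the curve $((1-t)A^{1/N}+tB^{1/N})^N$ is a geodesic exactly when $AB=BA$. The discrepancy comes from \cite[Lemma 3.11]{Chen}: horizontal vectors at $(P,\ldots,P)$ have the form $Z_p=P^{N-p}\alpha P^{p-1}$, and the powers of $P$ are missing there. We use neither statement.
\end{remark}

Two tools drive the proofs. The first is a Riccati equation that describes how one layer of a line determines the next (Lemma \ref{lem:riccati}). From width four on it can have continuous families of solutions, and these account for Theorem \ref{thm:width}(3). They also rule out a naive parameter count for Theorem \ref{thm:parity}, since the space of lines modulo gauge then has dimension unbounded in $N$. The second tool is a deformation estimate on the Riemann sphere that involves only the first and last layers (Lemma \ref{lem:deformation}).

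\section{Proofs}
\subsection{Elementary Segments}
A network with invertible layers is balanced exactly when the matrices
\begin{equation}
T_p=W_{p+1}W_p^{-T},\qquad 1\le p\le N-1,
\end{equation}
are orthogonal. Thus $(W_1,T_1,\ldots,T_{N-1})$ are coordinates on $\mathcal{M}$. When the $T_p$ are fixed, every layer is a linear function of $W_1$.

Put $W=W_1$, and let $W^{[p]}$ be $W$ for odd $p$ and $W^T$ for even $p$. Define $\Theta_0=\Theta_1=I$ and $\Theta_{p+1}=T_p\Theta_{p-1}$. By induction,
\begin{equation}\label{eq:frames}
W_p=\Theta_pW^{[p]}\Theta_{p-1}^T,\qquad W_p\cdots W_1=\Theta_pW^{[p]}\cdots W^{[1]}.
\end{equation}
In particular, $\phi(\mathbf{W})$ equals $\Theta_N\psi(W)$ for odd $N$ and $\Theta_N|W|^N$ for even $N$.

By halving rotation angles, every element of $SO_d$ has a square root $R\in SO_d$ with $R+R^T$ positive semidefinite. We call this a \emph{principal root}.

\begin{lemma}[Three Moves]\label{lem:moves}
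Let $\mathbf{A}\in\mathcal{M}$.
\begin{enumerate}
\item One segment replaces $P$ in Equation \ref{eq:polar} by any element of $\mathbb{P}_d$ and fixes all $Q_p$.
\item If $\mathbf{B}\in\mathcal{M}$ has the same $T_p$ as $\mathbf{A}$ and $\det A_1\det B_1>0$, then two segments join $\mathbf{A}$ to $\mathbf{B}$. One suffices if $A_1^{-1}B_1$ has no negative eigenvalue.
\item If $R\in SO_d$ does not have eigenvalue $-1$, one segment replaces a chosen $T_p$ by $T_pR^2$ and fixes all other $T_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Chen's construction and follows from the convexity of $\mathbb{P}_d$.

For (2), interpolate $W_1$ linearly with the $T_p$ fixed. This stays invertible if $A_1^{-1}B_1$ has no negative eigenvalue. In general, write $A_1^{-1}B_1=R^2P'$ with $P'\in\mathbb{P}_d$ and $R$ a principal root, and pass through $W_1=A_1R$. The matrix $R$ has no negative eigenvalue. Neither does $RP'$, since a real equation $RP'v=\mu v$ gives $\mu\, v^TP'v=(P'v)^TR(P'v)\ge0$.

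For (3), the matrix $M(t)=(1-t)I+tR$ is normal and invertible on $[0,1]$. Set
\begin{equation}\label{eq:turn}
W_p(t)=A_pM(t),\qquad W_{p+1}(t)=T_pM(t)A_p^T.
\end{equation}
These satisfy Equation \ref{eq:balanced} by normality, and $W_{p+1}(1)W_p(1)^{-T}=T_pR^2$. The remaining layers are determined linearly by keeping the other $T_q$ fixed.
\end{proof}

\subsection{Refactorization}
Call a matrix polynomial of degree at most one a \emph{pencil}. Along a line, Equation \ref{eq:balanced} gives two factorizations of one quadratic matrix polynomial into pencils. Repeated refactorization of this kind is the mechanism behind the discrete systems of Moser and Veselov \cite{MV}. Define
\begin{equation}
\mathcal{F}(C)=\left\{C'\in\mathbb{M}_d:(I+tC')^T(I+tC')=(I+tC)^T(I+tC)\text{ for all }t\right\}.
\end{equation}
A line $W_p(t)=P+tZ_p$ is balanced if and only if $C_p'\in\mathcal{F}(C_p)$ for $1\le p\le N-1$, where
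\begin{equation}\label{eq:recursion}
C_p=Z_p^TP^{-1},\qquad C_p'=Z_{p+1}P^{-1},\qquad\text{so that}\quad C_{p+1}=P(C_p')^TP^{-1}.
\end{equation}
A nonzero $v\in\mathbb{C}^d$ is \emph{isotropic} if $v^Tv=0$. For $d=4$, we call $C$ \emph{flexible} if $C=aI+bJ$ with $b\ne0$ and $J\in\mathcal{J}_4$. The next proof uses the classical link between Riccati equations and invariant subspaces \cite{LR}, and an argument of Taussky and Zassenhaus \cite{TZ}.

\begin{lemma}[Choices for the Next Layer]\label{lem:riccati}
Let $C\in\mathbb{M}_d$.
\begin{enumerate}
\item If $C^T$ has no isotropic eigenvector, then $\mathcal{F}(C)=\{C\}$.
\item For $d\le4$, the set $\mathcal{F}(C)$ is finite unless $d=4$ and $C=aI+bJ$ is flexible. In that case $\mathcal{F}(C)=aI+b\mathcal{J}_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C'=C+K\in\mathcal{F}(C)$ with $K\neq0$. Comparing coefficients shows that $K$ is skew and $K^2=C^TK-KC$. Hence the range $E$ of $K$ is $C^T$-invariant and has even dimension. With $\Gamma=C^T|_E$ and $\Omega=(K|_E)^{-1}$,
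\begin{equation}\label{eq:lyapunov}
\Omega\Gamma-\Gamma^T\Omega=I_E.
\end{equation}
If $\Gamma v=\mu v$, this gives $v^Tv=0$. So every eigenvector of $\Gamma$ is isotropic, and $\Gamma$ has no real eigenvalue. This proves (1).

Let $d\le4$. Suppose an eigenspace of $C^T$ with nonreal eigenvalue $a+ib$ contains infinitely many isotropic lines. Then $d=4$, and this eigenspace and its conjugate are totally isotropic planes. Hence $(C^T-aI)/b$ is orthogonal with square $-I$, and $C$ is flexible. In this case $C'\in\mathcal{F}(C)$ means that $C'-aI$ is skew with square $-b^2I$, as claimed.

Otherwise $C^T$ has finitely many isotropic eigenlines with nonreal eigenvalue. The space $E$ is either $\mathbb{R}^4$ or the real plane determined by one of these lines, so there are finitely many choices of $E$. Also, all eigenspaces of $\Gamma$ are lines, so $\Gamma$ has a cyclic vector $v$. The difference $\Delta$ of two skew solutions of Equation \ref{eq:lyapunov} satisfies $\Delta\Gamma=\Gamma^T\Delta$. Thus each $\Delta\Gamma^k$ is skew, and $(\Gamma^iv)^T\Delta\Gamma^jv=v^T\Delta\Gamma^{i+j}v=0$. So $\Delta=0$, and $E$ determines $K$.
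\end{proof}

\subsection{Depth Two}
At depth two the obstruction in Theorem \ref{thm:parity} can be seen directly. Let $A=O_A|A|$ and $B=O_B|B|$ be invertible. The balanced factorizations of $A$ are $A_1=G|A|^{1/2}$, $A_2=O_AA_1^T$ with $G\in O_d$, and likewise for $B$. The line from $\mathbf{A}$ to $\mathbf{B}$ is balanced exactly when $A_1(O_A^TO_B-I)B_1^T$ is skew. So a balanced line from $A$ to $B$ exists if and only if every nonzero singular value of
\begin{equation}
|A|^{1/2}\left(O_A^TO_B-I\right)|B|^{1/2}
\end{equation}
has even multiplicity. For larger depth we have no such formula, and we count deformations instead.

\subsection{General Depth from Deformations}
\subsubsection{Sheaf Background}
Let $F=\mathbb{C}(t)$, and let $\mathcal{O}$ be the sheaf of regular rational functions on the Riemann sphere. For a sheaf $\mathcal{G}$ of rational vectors, $\mathcal{G}(k)$ allows $k$ further orders of pole at $\infty$. We use two standard facts \cite[Chapters III and IV]{Hartshorne}. First, $\chi=h^0-h^1$ is additive in exact sequences of coherent sheaves, and equals rank plus degree for a vector bundle. Second, $H^1(\mathcal{G})^*\cong\Hom(\mathcal{G},\mathcal{O}(-2))$ for every coherent $\mathcal{G}$.

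Fix a balanced line from $A$ to $B$, where $A$ has distinct nonzero singular values. The matrices $T_p$ and $\Theta_p$ are now rational in $t$. They are orthogonal for real $t$, hence bounded there, hence regular at $\infty$. Of $\Theta_{N-1}$ and $\Theta_N$, let $U$ be the one with odd index and $V$ the one with even index. Equation \ref{eq:frames} shows that
\begin{equation}\label{eq:data}
\begin{gathered}
W\ \text{and}\ W'=UWV^T\ \text{are pencils},\\
U(WW^T)^N\ \text{and}\ V(W^TW)^N\ \text{are polynomial}.
\end{gathered}
\end{equation}
Indeed, $W'$ is $W_N$ or $W_N^T$. The matrix $L=W^TW$ has distinct nonzero eigenvalues over the algebraic closure of $F$, because $L(0)=|A|^{2/N}$ does. Let $r$ be the number of points of $\mathbb{C}$ at which $U$ or $V$ has a pole.

Write $\mathfrak{gl}$ and $\mathfrak{so}$ for the sheaves of all and of skew $d\times d$ matrices over $\mathcal{O}$. Set
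\begin{equation}
\mathcal{E}=\mathfrak{gl}\cap U^T\mathfrak{gl}\,V,\qquad
\mathcal{K}=(\mathfrak{so}\cap U^T\mathfrak{so}\,U)\oplus(\mathfrak{so}\cap V^T\mathfrak{so}\,V).
\end{equation}
By Equation \ref{eq:data}, the formula $\rho(\eta_U,\eta_V)=\eta_UW-W\eta_V$ defines a map $\rho:\mathcal{K}\to\mathcal{E}(1)$. Let $\mathcal{N}$ be its cokernel. This construction is modeled on the deformation complex of a Higgs bundle \cite{BR}.

\begin{lemma}[Poles Reduce Deformations]\label{lem:deformation}
If $r\ge1$, then $r+h^0(\mathcal{N})<d^2+d$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\rho$ is injective.} Pair matrices over $F$ by $\Tr(a^Tb)$. A matrix $a$ annihilates the image of $\rho$ exactly when $aW^T$ and $W^Ta$ are symmetric. Equivalently, $W^{-1}a$ is symmetric and commutes with $L$, that is,
\begin{equation}\label{eq:annihilator}
a=Wq(L)\quad\text{for a polynomial $q$ over $F$}.
\end{equation}
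These $a$ form a space of dimension $d$. So $\rho$ has rank $d^2-d$, which is the rank of $\mathcal{K}$.

\emph{Step 2: the Euler characteristic.} We now have $\chi(\mathcal{N})=d^2+d-e$, where $e=\deg\mathcal{K}-\deg\mathcal{E}$. The lemma is therefore equivalent to
\begin{equation}\label{eq:goal}
r+h^1(\mathcal{N})<e.
\end{equation}
At a pole $z$, take the Smith form
\begin{equation}\label{eq:smith}
U=g\diag\left((t-z)^{x_1},\ldots,(t-z)^{x_d}\right)h,\qquad g,h\in GL_d(\mathcal{O}_z),
\end{equation}
and let $y_1,\ldots,y_d$ be the corresponding exponents of $V$. Since $U^{-1}=U^T$ and $V^{-1}=V^T$, both multisets of exponents are invariant under negation. Computing the colengths of $\mathcal{E}\subset\mathfrak{gl}$ and $\mathcal{K}\subset\mathfrak{so}^2$ gives $e=\sum_ze_z$, with
\begin{equation}
e_z=\sum_{i,j}(x_i+y_j)_+-\sum_{i<j}(x_i+x_j)_+-\sum_{i<j}(y_i+y_j)_+.
\end{equation}
Put $n_x(s)=\#\{i:x_i>s\}$, and define $n_y$ likewise. Invariance under negation gives
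\begin{align*}
\sum_{i,j}(x_i+y_j)_+&=\frac12\int_{\mathbb{R}}\big(n_x(d-n_y)+n_y(d-n_x)\big)\,ds,\\
\sum_{i<j}(x_i+x_j)_+&=\frac12\int_{\mathbb{R}}n_x(d-n_x)\,ds-\frac12\sum_i|x_i|.
\end{align*}
As in the familiar formula for the energy distance between two distributions, the integrands combine to a square:
\begin{equation}
e_z=\frac{\ell_z}{2}+\frac12\int_{\mathbb{R}}(n_x-n_y)^2\,ds,\qquad \ell_z=\sum_i\left(|x_i|+|y_i|\right).
\end{equation}
The integer $\ell_z$ is even and positive. If $\ell_z=2$, one multiset is $\{1,-1,0,\ldots,0\}$ and the other is zero, so $e_z=2$. Hence, with $\ell=\sum_z\ell_z$,
\begin{equation}\label{eq:excess}
e\ge2r\qquad\text{and}\qquad e\ge\ell/2.
\end{equation}
The first inequality proves Equation \ref{eq:goal} when $h^1(\mathcal{N})=0$. It remains to show that $r+h^1(\mathcal{N})<\ell/2$ when $h^1(\mathcal{N})>0$.

\emph{Step 3: counting poles.} Put
\begin{equation}
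S=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad
\mathcal{L}=\mathcal{O}^{2d},\qquad
\mathcal{L}'=\begin{pmatrix}U^T&0\\0&V^T\end{pmatrix}\mathcal{L},
\end{equation}
and let $\mathcal{A}=\mathcal{L}\cap\mathcal{L}'$ and $\mathcal{B}=\mathcal{L}+\mathcal{L}'$. The torsion sheaf
\[
\mathcal{T}=\mathcal{B}/\mathcal{A}=\mathcal{L}/\mathcal{A}\oplus\mathcal{L}'/\mathcal{A}
\]
has length $\ell$, and both summands are nonzero at every pole. Over $\mathbb{C}$, Equation \ref{eq:data} and its transpose show that $S$ preserves $\mathcal{L}$ and $\mathcal{L}'$, and that $S^{2N}$ maps each into the other. So $S$ acts nilpotently on both summands, and $\mathcal{T}/S\mathcal{T}$ has length at least $2r$.

Factor the characteristic polynomial of $L$ over $F$ into its distinct irreducible factors $f_j$, of degrees $d_j$. Then $F^{2d}$ is the direct sum of the $S$-invariant spaces $E_j=\ker f_j(S^2)$. Each $E_j$ has dimension two over the field $F_j=F[\nu]/(f_j)$, where $\nu$ acts as $S^2$.

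Let $\mathcal{A}_j$ be the projection to $E_j$ of $\mathcal{A}\cap(E_1\oplus\cdots\oplus E_j)$, and define $\mathcal{B}_j$ likewise. These are vector bundles of rank $2d_j$. The sheaves $\mathcal{T}_j=\mathcal{B}_j/\mathcal{A}_j$ are the successive quotients of an $S$-invariant filtration of $\mathcal{T}$, so their lengths $m_j$ sum to $\ell$. The injection $S:\mathcal{B}_j\to\mathcal{B}_j(1)$ has cokernel of length $2d_j$. Hence $\mathcal{T}_j/S\mathcal{T}_j$ has length at most $\min(m_j,2d_j)$. By right exactness of the quotient by $S$,
\begin{equation}\label{eq:poles}
r\le\sum_j\min(m_j/2,\,d_j).
\end{equation}

\emph{Step 4: bounding $h^1$.} The sheaves $\mathfrak{gl}$ and $U^T\mathfrak{gl}\,V$ are self-dual under the trace pairing, so the dual of $\mathcal{E}$ is their sum. By duality, $H^1(\mathcal{N})^*$ is the space of global sections $a$ of $(\mathfrak{gl}+U^T\mathfrak{gl}\,V)(-3)$ that satisfy Equation \ref{eq:annihilator}. Such an $a$ is determined by the classes $q_j\in F_j$ of $q$. Let $H_j\subset F_j$ be the complex vector space of classes that occur, and let $k_j=\dim H_j$. Then $h^1(\mathcal{N})\le\sum_jk_j$.

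For each such $a$, the matrix
\[
Sq(S^2)=\begin{pmatrix}0&a\\a^T&0\end{pmatrix}
\]
is locally the sum of a map $\mathcal{L}\to\mathcal{L}(-3)$ and a map $\mathcal{L}'\to\mathcal{L}'(-3)$. It therefore sends $\mathcal{A}$ into $\mathcal{B}(-3)$. It preserves every $E_j$, so it sends $\mathcal{A}_j$ into $\mathcal{B}_j(-3)$. If $q_j\ne0$, its determinant on $E_j$ is the nonzero rational function
\begin{equation}\label{eq:det}
\det(S|_{E_j})\,\Nm_{F_j/F}(q_j)^2.
\end{equation}
Counting with multiplicity, this function has at most $m_j$ poles, and it vanishes to order at least $6d_j$ at $\infty$. Its first factor is a polynomial, because $S$ preserves $\mathcal{B}_j$ over $\mathbb{C}$.

Suppose $k_j\ge1$. Choose $k_j-1$ distinct finite values of $t$ above which no element of $H_j$ has a pole on the Riemann surface of $F_j$. Choose one point of the surface above each value. Some nonzero $q_j\in H_j$ vanishes at all of these points, and the function in Equation \ref{eq:det} then has at least $2(k_j-1)$ finite zeros. A rational function has as many zeros as poles, so $2(k_j-1)+6d_j\le m_j$. In particular,
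\begin{equation}\label{eq:kj}
k_j+d_j<m_j/2\qquad\text{whenever }k_j\ge1.
\end{equation}
If $h^1(\mathcal{N})>0$, some $k_j$ is positive. Equations \ref{eq:excess}, \ref{eq:poles} and \ref{eq:kj} then give
\[
r+h^1(\mathcal{N})\le\sum_j\big(\min(m_j/2,d_j)+k_j\big)<\sum_jm_j/2=\ell/2\le e.\qedhere
\]
\end{proof}

\subsubsection{Generic Endpoints}
We use derivations of the field $\mathbb{C}$ in place of tangent vectors to families of lines. This avoids any smoothness assumption on those families.

\begin{proof}[Proof of Theorem \ref{thm:parity}]
By the Tarski--Seidenberg theorem, the pairs for which the conclusion fails form a semialgebraic set. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial \cite{BCR}. So it suffices to treat the dense set of pairs whose $2d^2$ entries are algebraically independent over $\mathbb{Q}$. Fix such a pair and a balanced line from $A$ to $B$. The singular values of $A$ are distinct and nonzero, so the preceding construction applies.

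We claim that $r=0$. Derivations $\delta:\mathbb{C}\to\mathbb{C}$ form a complex vector space, and by algebraic independence the linear map $\delta\mapsto(\delta A,\delta B)$ has rank $2d^2$. Extend each $\delta$ to $F$ by $\delta t=0$. It then preserves every local ring $\mathcal{O}_z$ and sends pencils to pencils.

Restrict to those $\delta$ with $\delta z=0$ at each of the $r$ poles, a subspace of codimension at most $r$. At a pole, Equation \ref{eq:smith} gives
\[
U^T\delta U=h^{-1}\delta h+U^T(\delta g\,g^{-1})U.
\]
The left side is skew, so we may replace both terms on the right by their skew parts. At all other points $U^T\delta U$ is regular. Thus, near every point of the sphere,
\begin{equation}\label{eq:split}
U^T\delta U=\eta_U-\eta_U',\qquad \eta_U\in\mathfrak{so},\quad\eta_U'\in U^T\mathfrak{so}\,U,
\end{equation}
and likewise for $V$. Write $\eta=(\eta_U,\eta_V)$ and $\eta'=(\eta_U',\eta_V')$. Differentiating $W'=UWV^T$ yields
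\begin{equation}\label{eq:section}
\delta W+\rho(\eta)=U^T(\delta W')V+\rho(\eta').
\end{equation}
The left side lies in $\mathfrak{gl}(1)$ and the right side in $U^T\mathfrak{gl}(1)V$, so both lie in $\mathcal{E}(1)$. Another choice in Equation \ref{eq:split} changes $\eta$ and $\eta'$ by the same section of $\mathcal{K}$. Hence Equation \ref{eq:section} defines a global section $\sigma(\delta)$ of $\mathcal{N}$, linear in $\delta$.

Suppose $\sigma(\delta)=0$. Then the local choices can be made so that both sides of Equation \ref{eq:section} vanish. Since $\rho$ is injective, these choices agree on overlaps. So $\eta_U$, $\eta_V$, $c_U=U\eta_U'U^T$ and $c_V=V\eta_V'V^T$ are regular on the whole sphere, and are therefore constant skew matrices. They satisfy
\[
\delta W=W\eta_V-\eta_UW,\qquad\delta U=U\eta_U-c_UU,\qquad\delta V=V\eta_V-c_VV.
\]
The derivative of $X=\Theta_NW^{[N]}\cdots W^{[1]}$ now telescopes to $\delta X=X\eta_V-cX$, where $c$ is $c_U$ or $c_V$. Setting $t=0$ and $t=1$ confines $(\delta A,\delta B)$ to a space of dimension at most $d(d-1)$. Altogether,
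\[
2d^2\le r+h^0(\mathcal{N})+d(d-1).
\]
By Lemma \ref{lem:deformation}, $r=0$. Thus $\Theta_N$ is constant.

If $N$ is even, $\Theta_N^TA$ and $\Theta_N^TB$ are both symmetric. The entries of $(A,B)$ then have transcendence degree at most $\binom d2+d(d+1)<2d^2$, a contradiction. This proves (1).

If $N$ is odd, then $X=\psi(\Theta_NW)$, so $\Theta_NW$ is the pencil $Y$ of Equation \ref{eq:alternating}. After a gauge transformation, $W_1=Y$. Suppose $W_p$ is $Y$ or $Y^T$, with $p<N$, and write
\[
W_p(t)^T=(I+tC)W_p(0)^T,\qquad W_{p+1}(t)=T_p(0)(I+tC')W_p(0)^T.
\]
Then $C'\in\mathcal{F}(C)$. The entries of $C$ are algebraically independent, because $A$ and $B$ are polynomials over $\mathbb{Q}$ in the entries of $\hat A$ and $C$. Having an isotropic eigenvector is a Zariski closed condition defined over $\mathbb{Q}$, and it fails for diagonal matrices with distinct entries. So it fails for $C^T$, and $C'=C$ by Lemma \ref{lem:riccati}. Hence $W_{p+1}=T_p(0)W_p^T$.

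If $p+1<N$, a gauge transformation removes the factor $T_p(0)$ and the induction continues. At the last layer, $A=T_{N-1}(0)\psi(\hat A)$ forces $T_{N-1}(0)=I$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For odd $N$, keep the $T_p$ fixed and use Lemma \ref{lem:moves}(2) to move $W_1$ from $\Theta_N^T\hat A$ to $\Theta_N^T\hat B$. For even $N$, the polar factor of the product is $\Theta_N=T_{N-1}\Theta_{N-2}$. Lemma \ref{lem:moves}(3), applied to $T_{N-1}$ with a principal root, changes it to the polar factor of $B$. Then Lemma \ref{lem:moves}(1) replaces $P$ by $|B|^{1/N}$.

For even $N$, Theorem \ref{thm:parity} shows that one segment does not suffice generically. For odd $N$, take a generic pair with $\hat A^{-1}\hat B$ close to $\diag(-1,-2,3,\ldots,d)$. This matrix has positive determinant and a negative eigenvalue, so the only balanced line leaves $\mathcal{M}$ at some $t\in(0,1)$.
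\end{proof}

\subsection{Polygonal Paths}
Identify $\mathbb{R}^4$ with the quaternions. Recall that each element of $SO_4$ has the form $x\mapsto qxq'$ with unit $q,q'$. The set $\mathcal{J}_4$ consists of two 2-spheres, the left and the right multiplications by imaginary units. The following factorization may well be known; see \cite{LLY} for analogues with involutions.

\begin{lemma}[Four Complex Structures]\label{lem:four}
For even $n\ge4$, every $g\in SO_n$ is a product of four elements of $\mathcal{J}_n$.
\end{lemma}

\begin{proof}
Since $g$ is a direct sum of plane rotations, it suffices to treat $n=4$ and $n=6$. Every unit quaternion is a product of two imaginary units, which settles $n=4$.

Call a unitary matrix on $\mathbb{C}^3=\mathbb{R}^6$ \emph{good} if its eigenvalues are $(1,z,z)$ or $(1,z,\bar z)$. A good matrix is orthogonally conjugate to the direct sum of $I_2$ and a left multiplication by a unit quaternion. It is thus a product of two elements of $\mathcal{J}_6$. We show that $g$ or $-g$ is a product of two good matrices, which suffices because $-\mathcal{J}_6=\mathcal{J}_6$.

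Let $\theta_1,\theta_2,\theta_3\in[0,\pi]$ be the rotation angles of $g$. Those of $-g$ are $\pi-\theta_j$, so we may assume $\theta_1+\theta_2\le\pi$. Choose complex coordinates in which $g=\diag(e^{i\theta_1},e^{-i\theta_2},e^{i\theta_3})$. The interval $[\theta_1,2\pi-\theta_2]$ has length at least $\pi$, so it contains an argument of a square root $z$ of $\det_{\mathbb{C}}g$. The chords $[1,z]$ and $[e^{i\theta_1},e^{-i\theta_2}]$ then intersect.

With $h_0=\diag(1,z,z)$, there are therefore unit vectors $x,y$ such that $x^*gx=y^*h_0y$. The pairs $(y,h_0y)$ and $(x,gx)$ have equal Gram matrices, so some unitary $u$ maps the first to the second. The matrix $h=uh_0u^*$ is good and satisfies $hx=gx$. Finally, $h^{-1}g$ fixes $x$ and has complex determinant one, so it is good as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Each $\det T_p$ is constant on a component of $\mathcal{M}$. So Lemma \ref{lem:moves}(3) corrects the $T_p$ one at a time, and Lemma \ref{lem:moves}(2) then corrects $W_1$. This gives $\kappa(N,d)\le N+1$ for all $d$.

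\emph{Width two.} If some $T_p$ needs no correction, the path just described has at most $N$ segments. Otherwise the last correction uses a plane rotation $R$ with $R^2\ne I$, and $-R$ is equally admissible. By Equation \ref{eq:turn}, replacing $R$ by $-R$ negates the endpoint $\mathbf{W}$ of that segment. Choose the sign so that $\Tr(W_1^{-1}B_1)\ge0$, where $\mathbf{B}$ is the target. The $2\times2$ matrix $W_1^{-1}B_1$ has positive determinant, so it has no negative eigenvalue. One more segment reaches $\mathbf{B}$, and $\kappa(N,2)\le N$.

For the lower bound, work in the component where all $\det W_p>0$. Write $W_p\zeta=\alpha_p\zeta+\beta_p\bar\zeta$ on $\mathbb{R}^2=\mathbb{C}$. The singular values are $|\alpha_p|\pm|\beta_p|$, so $|\alpha_p|$ is positive and independent of $p$. Along a segment, $\alpha_p(t)=\alpha_p(0)(1+t\gamma_p)$, and equality of the moduli forces $\gamma_p\in\{\gamma_1,\bar\gamma_1\}$. Thus all the angles $\arg\alpha_p$ change by the same amount, up to sign. After $k$ segments, the change in $(\arg\alpha_1,\ldots,\arg\alpha_N)$ lies in a finite union of tori of dimension at most $k$. Networks of rotations realize every vector of angles, so $\kappa(N,2)\ge N$.

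\emph{Width three.} All sets below are semialgebraic. For such sets, dimension does not increase under semialgebraic maps, and it is bounded by the dimension of the base plus that of the largest fiber \cite{BCR}. By Equation \ref{eq:recursion} and Lemma \ref{lem:riccati}, a segment from a given point is determined by $Z_1$ up to finitely many choices. So $k$ segments reach a set of dimension at most $9k$. Since $\dim\mathcal{M}=3N+6$, part (2) follows.

\emph{Width at least four.} By Lemma \ref{lem:moves}(1), one segment at each end brings us to networks $(O_p)$ and $(O_p')$ with orthogonal layers and $\det O_p=\det O_p'$.

Let $d$ be even. For arbitrary $J_p\in\mathcal{J}_d$, the layers $W_p(t)=((1-t)I+tJ_p)O_p$ satisfy
\[
W_p^TW_p=W_pW_p^T=\left((1-t)^2+t^2\right)I.
\]
They form a segment from $(O_p)$ to $(J_pO_p)$. Applying Lemma \ref{lem:four} to each $O_p'O_p^T$ joins $(O_p)$ to $(O_p')$ by four segments, for a total of six.

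Let $d\ge5$ be odd. An \emph{axis} of $(O_p)$ is a sequence of unit vectors $n_0,\ldots,n_N$ with $O_pn_{p-1}=n_p$. Suppose each $R_p\in SO_d$ fixes $n_p$ and restricts to a complex structure on $n_p^\perp$. Then $W_p(t)=((1-t)I+tR_p)O_p$ is a segment, because
\[
W_{p+1}^TW_{p+1}=\left((1-t)^2+t^2\right)I+2t(1-t)n_pn_p^T=W_pW_p^T.
\]
Its endpoint has the same axis. By Lemma \ref{lem:four} in dimension $d-1$, four segments join any two orthogonal networks in one component that share an axis.

To produce a shared axis, take axes $(n_p)$ of $(O_p)$ and $(n_p')$ of $(O_p')$. Choose a unit vector $u_0\perp n_0,n_0'$ and then, successively, unit vectors
\[
u_p\perp n_p,\ n_p',\ O_pu_{p-1},\ O_p'u_{p-1}.
\]
This is possible since $d\ge5$. The vectors $O_pu_{p-1}$ and $u_p$ are orthonormal in $n_p^\perp$, so we can choose $R_p$ as above with $R_pO_pu_{p-1}=u_p$. One segment therefore takes $(O_p)$ to an orthogonal network with axis $(u_p)$, and the same holds for $(O_p')$. The total is $1+1+4+1+1=8$, which proves (3).

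\emph{Sharpness at width four.} Call a network \emph{conformal} if $P$ in Equation \ref{eq:polar} is scalar. Given a segment, move its starting point to $(P,\ldots,P)$, and call an index $p\le N-1$ flexible if $C_p$ is. In that case $W_p(t)^T=(I+tC_p)P$, where $I+tC_p$ is a nonzero multiple of an orthogonal matrix. So a segment with a flexible index has two conformal endpoints or none. We sort the segments from a given point into three types.

\emph{Type I: no flexible index.} As in width three, these form a set of dimension at most $16$.

\emph{Type II: a flexible index, and $P$ is not scalar.} Suppose $p$ and $p+1$ are both flexible, and write $C_p'=aI+bJ$. By Equation \ref{eq:recursion}, the traceless matrix $PJP^{-1}$ is skew, so $J$ commutes with $P^2$. Then $P$ has two eigenspaces, both $J$-invariant planes, and there are four choices of $J$. So once the set of flexible indices is fixed, $C_p$ leaves finitely many choices for $C_p'$, except at the end of a run of consecutive flexible indices. There it leaves at most two parameters. There are at most $N/2$ runs, so this type has dimension at most $N+16$.

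\emph{Type III: a flexible index, and $P$ is scalar.} Now $C_{p+1}=(C_p')^T$, so by Lemma \ref{lem:riccati} flexibility spreads in both directions with the same $a$ and $|b|$. The segment multiplies each layer by $(1+a)I+bJ_p$ with $J_p\in\mathcal{J}_4$. This type has dimension at most $2N+2$.

Fix a nonconformal network and consider paths of five segments from it to nonconformal networks. Paths with no segment of type III form a set of dimension at most $5N+80$. Any other path must enter and leave the conformal networks, which takes two segments of type I. If it has at most two segments of type III, the bound $5N+80$ holds again.

The only remaining sequence of types is I, III, III, III, I. Fix the first segment and the three pairs $(a,b)$. The middle segments multiply each layer by three matrices, each a left or right multiplication by a quaternion on a fixed 2-sphere of constant norm. Left and right multiplications commute, and one side receives at most one factor. So the product ranges over a set of dimension at most $2+3=5$. The endpoints of these paths form a set of dimension at most $16+6+5N+16$.

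In all cases five segments reach a set of nonconformal networks of dimension at most $5N+80$. The nonconformal networks in a component have dimension $6N+10$, which is larger when $N>70$. This proves (4).
\end{proof}

\subsection{Lines and the Submersion}
We use two standard properties of a Riemannian submersion \cite{ONeill}. Horizontal lifts of geodesics are geodesics. A geodesic that starts horizontally stays horizontal and projects to a geodesic.

\begin{proof}[Proof of Theorem \ref{thm:horizontal}]
Write $W_p(t)=P+tZ_p$ and $X(t)=\phi(\mathbf{W}(t))$. We first show that $X$ is a geodesic exactly when $\mathbf{Z}$ is horizontal at $t=0$. One direction holds because segments are geodesics of $\mathcal{M}$.

Conversely, let $X$ be a geodesic, with horizontal lift $\tilde{\mathbf{W}}$ near $t=0$. The acceleration of $\tilde{\mathbf{W}}$ is normal to $\mathcal{M}$, and the position vector is tangent because $\mathcal{M}$ is a cone. Since the norm is constant on fibers,
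\[
2\|\mathbf{Z}\|^2=\frac{d^2}{dt^2}\|\mathbf{W}\|^2=\frac{d^2}{dt^2}\|\tilde{\mathbf{W}}\|^2=2\|\dot X\|_{g^N}^2.
\]
So $\mathbf{Z}$ has no vertical component.

Vertical vectors have the form $(\omega_pP-P\omega_{p-1})_p$, with $\omega_p$ skew and $\omega_0=\omega_N=0$. Thus $\mathbf{Z}$ is orthogonal to them exactly when each $Z_pP-PZ_{p+1}$ is symmetric. The term of order $t$ in Equation \ref{eq:balanced} says that the same matrix is skew. Together these conditions mean
\[
Z_p=PD_p,\qquad Z_{p+1}=D_pP,\qquad 1\le p\le N-1,
\]
for some matrices $D_p$. The term of order $t^2$ then says precisely that each $D_p$ is normal. This settles $N=2$.

For $N\ge3$ we have $PD_2=D_1P$. The Fuglede--Putnam theorem states that a matrix intertwining two normal matrices also intertwines their adjoints. Hence $PD_2^T=D_1^TP$, that is, $D_2P=PD_1$. It follows that $P^2D_1=PD_2P=D_1P^2$. So $D_1$ commutes with $P$, and all the $D_p$ are equal. Conversely, a normal $D$ commuting with $P$ satisfies all of the conditions above.
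\end{proof}

\section{Open Problems}
We have not determined (1) the asymptotic behavior of $\kappa(N,3)/N$, whose limit points lie in $[1/3,1]$, or (2) the exact value of $\kappa(N,d)$ for $d\ge5$ and large $N$. It also remains (3) to describe the exceptional pairs of Theorem \ref{thm:parity} for $N\ge3$ as explicitly as at depth two. Finally, (4) the same questions make sense for complex weights. The isotropy condition of Lemma \ref{lem:riccati} disappears there, so we expect different answers.

\begin{thebibliography}{99}
\bibitem{ACH} S. Arora, N. Cohen, and E. Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, International Conference on Machine Learning, 2018, 244--253.
\bibitem{BR} I. Biswas and S. Ramanan, \emph{An infinitesimal study of the moduli of Hitchin pairs}, J. London Math. Soc. \textbf{49} (1994), 219--231.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.
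\bibitem{Chen} A. Chen, \emph{Geodesics in the deep linear network}, arXiv:2510.07324 (2025).
\bibitem{Entezari} R. Entezari, H. Sedghi, O. Saukh, and B. Neyshabur, \emph{The role of permutation invariance in linear mode connectivity of neural networks}, International Conference on Learning Representations, 2022.
\bibitem{Garipov} T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, and A. G. Wilson, \emph{Loss surfaces, mode connectivity, and fast ensembling of DNNs}, Advances in Neural Information Processing Systems, 2018.
\bibitem{Hartshorne} R. Hartshorne, \emph{Algebraic geometry}, Springer, 1977.
\bibitem{KM} T. Kotwal and G. Menon, \emph{Special Lagrangian cones in deep learning}, arXiv:2609.20159 (2026).
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati equations}, Oxford University Press, 1995.
\bibitem{LLY} L.-H. Lim, X. Lu, and K. Ye, \emph{Special orthogonal, special unitary, and symplectic groups as products of Grassmannians}, arXiv:2501.18172 (2025).
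\bibitem{LLW} Z. Lin, P. Li, and L. Wu, \emph{Exploring neural network landscapes: Star-shaped and geodesic connectivity}, arXiv:2404.06391 (2024).
\bibitem{MY} G. Menon and T. Yu, \emph{An entropy formula for the deep linear network}, arXiv:2509.09088 (2025).
\bibitem{MV} J. Moser and A. P. Veselov, \emph{Discrete versions of some classical integrable systems and factorization of matrix polynomials}, Comm. Math. Phys. \textbf{139} (1991), 217--243.
\bibitem{ONeill} B. O'Neill, \emph{Submersions and geodesics}, Duke Math. J. \textbf{34} (1967), 363--373.
\bibitem{TZ} O. Taussky and H. Zassenhaus, \emph{On the similarity transformation between a matrix and its transpose}, Pacific J. Math. \textbf{9} (1959), 893--896.
\end{thebibliography}

\end{document}
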